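# When Can Hidden Users Fake a Mixture of Diffusion Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

The spread of true and fake news can be modelled as a mixture of two Independent Cascade (IC) models. In practice, such a mixture is fitted after most users have been removed from the data, and removed users create correlations of their own. We ask when a single IC model, with arbitrarily many hidden users, can reproduce a mixture. We study one round of diffusion from seed users to an audience. If all activation probabilities are at most $(3-\sqrt5)/2\approx0.38$, the mixture can be reproduced exactly when the edges on which the two types differ form a star and all differ in the same direction. For acyclic hidden networks the same holds up to $2-\sqrt2\approx0.59$, and this constant is sharp. The proofs rest on two results about percolation. The first is a four-terminal correlation inequality for arbitrary directed graphs. The second says that, on acyclic graphs, the negative log-probability that a cascade avoids a set is a maximum-flow function.

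## 1 Introduction

Fact checking is expensive, so it is attractive to separate fake from true news by the way each spreads. Sharma, He, Seo and Liu (2020) proposed a mixture of independent cascade models (MIC) for this purpose. Each cascade has an unobserved type, and each type has its own activation probabilities. On Twitter data, MIC has a much better held-out likelihood than a single IC model.

Their inference keeps only users with at least five engagements. This leaves about 3,000 of 117,824 users in one dataset and 7,000 of 233,719 in the other. The removed users still pass content along. A hidden user who relays a story to many others makes their engagements correlated, just as a hidden type does. A better fit therefore has two possible explanations: there are two kinds of content, or there is one kind and part of the network is missing.

We ask whether the second explanation can be excluded without any assumption on the missing part. It usually can, using two seed users and two audience users.

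### Contributions and Outline

- We prove a correlation inequality obeyed by every IC model, whatever its hidden users and cycles (Theorem 1).
- For acyclic networks, we show that the valid product inequalities between avoidance probabilities are exactly the valid linear inequalities between maximum flows (Theorem 2).
- We determine which mixtures hidden users can reproduce when activation probabilities are at most $(3-\sqrt5)/2$. This gives a test whose sample size does not depend on the hidden network (Theorem 3).
- For acyclic hidden networks we find the sharp threshold $2-\sqrt2$ and solve the $2\times2$ case for all parameters (Theorem 4).

## 2 Related Work

Sharma et al. (2020) prove a learning guarantee for MIC from fully observed live-edge graphs. Hoffmann et al. (2020) recover mixtures of two graphs from cascades that record who infected whom. Both guarantees assume that every user is observed. Hyttinen, Eberhardt and Hoyer (2011) and Feng and Chen (2021) study identifiability of noisy-OR and IC models with hidden confounders. Their confounders have no observed parents, so they cannot relay content. Ver Steeg and Galstyan (2011) use inequality constraints to separate influence from latent homophily. We use the same strategy for a different pair of explanations.

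The basic constraints on cascades are the inequalities of Harris (1960), van den Berg and Kahn (2001), and van den Berg, Häggström and Kahn (2006). Our proof of Theorem 1 combines the last of these with redrawing edges along an exploration. Gladkov and Zimin (2024) used that device to show that bond percolation cannot simulate site percolation, which is the closest earlier impossibility result; see also Gladkov (2024). Recent proofs of the Kozma–Nitzan inequality use related tools to bound connection probabilities in undirected graphs (see Jiang, Lang and Sun 2026).

The proof of Theorem 2 writes a soft minimum as an average of true minima, one variable at a time. Hazan and Jaakkola (2012) used this idea for partition functions. It is also known that minimum cuts obey constraints beyond submodularity (Živný, Cohen and Jeavons 2009), and that there is a counterpart for ferromagnetic partition functions (McQuillan 2011). To our knowledge, these constraints have not been derived for cascades, and the question of forging a mixture has not been studied.

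## 3 Diffusion Mixture Model and Hidden Users

**Network:** A network $H$ is a finite directed graph whose edges are live independently, each with its own probability. A cascade consists of the nodes reachable from its seeds along live edges (Kempe, Kleinberg and Tardos 2003). Two disjoint sets of nodes are observed: the *seed users* $A$ and the *audience* $B$. All other nodes are hidden. We assume that no edge enters $A$ or leaves $B$. This loses nothing, because any user or set of users can be attached to a new terminal by edges of probability one.

**Observations:** For a seed set $S\subseteq A$, we see which audience users engage, but not who influenced them. By inclusion–exclusion, the laws of these observations are equivalent to the *avoidance probabilities*
$$g(S,X)=P(\text{no live path from }S\text{ to }X),\qquad S\subseteq A,\ X\subseteq B.$$
Juxtaposition denotes union, so $g(ac,bd)=g(\{a,c\},\{b,d\})$.

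### Mixture of Independent Cascade (MIC)

Each edge $e\in A\times B$ has probabilities $p^T_e,p^F_e\in[0,1)$, both zero if the edge is absent. The mixing weights $\pi^T,\pi^F$ are positive and sum to one. Then
$$g_{\rm MIC}(S,X)=\sum_{M\in\{T,F\}}\pi^M\prod_{e\in S\times X}(1-p^M_e).$$
On a general social graph, this describes the first round of MIC between any two disjoint sets of users.

Let $\Delta=\{e:p^T_e\ne p^F_e\}$. The mixture is *aligned* if $p^F_e-p^T_e$ has the same sign throughout $\Delta$. The set $\Delta$ is a *star* if its edges have a common endpoint, and a *biclique* if it has the form $A'\times B'$. The empty set counts as both.

**Problem Formulation:** A mixture is *forgeable* if $g_{\rm MIC}$ is a limit of avoidance probabilities of networks, with no bound on their size. It is *acyclically forgeable* if these networks can be chosen acyclic. The problem is to determine which mixtures are forgeable. Our impossibility results allow limits, and our constructions are exact.

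## 4 Diffusion Analysis with Hidden Users

Fix distinct $a,c\in A$ and distinct $b,d\in B$. Define the *lift*
$$\ell(S)=\frac{g(S,bd)}{g(S,b)\,g(S,d)},$$
which measures how strongly cascades from $S$ correlate $b$ and $d$. Harris's inequality gives
$$\ell(S)\ge1,\qquad g(ac,X)\ge g(a,X)\,g(c,X).\tag{1}$$
The theorem of van den Berg, Häggström and Kahn gives
$$g(ac,bd)\,g(a,b)\le g(a,bd)\,g(ac,b).\tag{2}$$

These inequalities miss simple mixtures. Take equal weights, with $p^T=0.1$ and $p^F=0.2$ on all four edges. The avoidance probabilities for one, two and four edges are $0.85$, $0.725$ and $0.53285$, and they satisfy (1) and (2).

### Networks with Cycles

A content type acts on all seeds at once. When its effect is weak, $\ell(S)-1$ grows quadratically with the number of seeds. Hidden users are more limited.

**Theorem 1.** *In every network with $g(ac,bd)>0$,*
$$\ell(ac)-\ell(a)\le\frac{g(c,b)}{g(ac,b)}\,\bigl(\ell(c)-1\bigr).\tag{3}$$
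*(Proof in Appendix.)*

In the example above, the left side is about $0.0103$ and the right side about $0.0041$. So that mixture is not forgeable.

### Acyclic Networks

Consider a finite acyclic graph with nonnegative capacities, with no edge entering $A$ or leaving $B$. Its *flow function* $\Phi(S,X)$ is the value of a maximum flow from $S$ to $X$.

**Theorem 2.** *If $H$ is acyclic and its probabilities are less than one, then $-\log g$ is a flow function. Conversely, every flow function is a limit of positive multiples of such functions. Hence an inequality $\prod_i g(S_i,X_i)\le\prod_j g(S'_j,X'_j)$ holds for all acyclic networks if and only if $\sum_i\Phi(S_i,X_i)\ge\sum_j\Phi(S'_j,X'_j)$ holds for all flow functions.*

*In particular, every acyclic network with $g(A,B)>0$ satisfies*
$$\ell(ac)\le\ell(a)\,\ell(c).\tag{4}$$
*For disjoint sets $S_0,S_1,S_2\subseteq A$ and disjoint sets $X_0,X_1,X_2\subseteq B$, it also satisfies*
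$$g(S_0,X_0)\prod_{i,j=1}^2 g(S_0S_i,X_0X_j)\le g(S_0S_1S_2,X_0X_1X_2)\prod_{i=1}^2 g(S_0S_i,X_0)\,g(S_0,X_0X_i).\tag{5}$$
*(Proof in Appendix.)*

Both (4) and (5) are forms of Ingleton's inequality for subspaces.

## 5 Forging a Mixture

### Arbitrary Hidden Networks

**Theorem 3.**

1. *If the mixture is aligned and $\Delta$ is a star, an acyclic network with one hidden user forges it.*
2. *Every forgeable mixture is aligned, and its set $\Delta$ is a biclique.*
3. *If all $p_e^M\le(3-\sqrt5)/2$, the mixture is forgeable if and only if it is aligned and $\Delta$ is a star.*

*(Proof in Appendix.)*

In the range of part 3, two vertex-disjoint edges on which the types differ rule out every single-type explanation.

**Testing:** Suppose the mixture is aligned and all its probabilities are at most $1/3$. Put
$$\eta=\pi^T\pi^F\,|p^F_{ab}-p^T_{ab}|\,|p^F_{cd}-p^T_{cd}|.$$
Inequality (11) in the Appendix shows that (3) fails by at least $5\eta/36$, possibly after exchanging $(a,b)$ with $(c,d)$.

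To test this, estimate the avoidance probabilities from cascades with seed sets $a$, $c$ and $ac$. Reject the single-type hypothesis if every point of the Hoeffding confidence box violates one of these two instances of (3). Under the mixture, all the probabilities involved are at least $(2/3)^4$, so both sides of (3) are uniformly Lipschitz nearby. Thus $O(\eta^{-2}\log(1/\delta))$ cascades give error at most $\delta$, against all hidden networks at once.

### Acyclic Hidden Networks

**Theorem 4.**

1. *If all $p_e^M\le2-\sqrt2$, the mixture is acyclically forgeable if and only if it is aligned and $\Delta$ is a star.*
2. *If $|A|=|B|=2$, the mixture is acyclically forgeable if and only if it is aligned, satisfies (4), and satisfies (2) for each of the four choices of the edge $(a,b)$.*
3. *The constant $2-\sqrt2$ cannot be increased.*
4. *For any acyclically forgeable mixture, $\Delta=A'\times B'$ with $\min(|A'|,|B'|)\le4$.*

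*(Proof in Appendix.)*

**Analysis:** A large difference between the types can be easier to forge than a small one. On four edges with equal weights, the mixture with probabilities $0.1$ and $0.2$ is not forgeable. With probabilities $0.2$ and $0.8$, the avoidance probabilities are $0.5$, $0.34$ and $0.2056$. These satisfy (2) and (4), so this mixture is exactly a single IC model with hidden users.

## 6 Conclusion

At moderate activation probabilities, hidden users can imitate two content types only when the types differ at a single user, and in a single direction. Every other two-type mixture violates an inequality involving at most four observed users. The existence of more than one type can therefore be tested even when most of the network is missing.

### Discussion and Future Work

We have not determined the exact threshold for hidden networks with cycles. Theorems 3 and 4 place it between $(3-\sqrt5)/2$ and $2-\sqrt2$. It would equal $2-\sqrt2$ if (4) held on all directed graphs, which we conjecture but have not proved.

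Theorems 1 and 2 apply to cascades of any depth, but our classification concerns one round of the mixture. Classifying multi-round mixtures from their final sets remains open. As in MIC, we also assume that seeds are chosen independently of the type. Finally, a violation excludes a single IC model, but it does not show that the types correspond to truth and falsehood.

## Appendix

### Proof for Theorem 1

We use the following result.

**Lemma 5** (van den Berg, Häggström and Kahn 2006, Theorem 3.2). *In a directed graph with independent live edges, let $C$ be the set of nodes reachable from a fixed node. Conditioned on $C$ avoiding a fixed set, any two increasing functions of $C$ are nonnegatively correlated.*

Reversing the edges gives the same statement for the set of nodes that reach a fixed node. In either case, for increasing $h$ and nodes $x,y$,
$$E[h(C);\,x,y\notin C]\le E[h(C);\,x\notin C]\;\frac{P(x,y\notin C)}{P(x\notin C)}.\tag{6}$$

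Let $\omega$ be the live-edge graph. Let $K$ be the set of nodes reachable from $a$, and $D$ the set of nodes that reach $d$. For a node set $U$, write $\omega-U$ for $\omega$ with $U$ deleted, and $g_U$ for avoidance probabilities in $\omega-U$. A deleted node reaches nothing. Note that $g_U$ is increasing in $U$.

The event $\{D=U\}$ depends only on edges with head in $U$, and on it no live edge enters $U$ from outside. The event $\{K=U\}$ depends only on edges with tail in $U$, and on it no live edge leaves $U$. Hence
$$P(S\not\to b\mid D=U)=g_U(S,b)\ \text{ if }S\cap U=\emptyset,\qquad P(c\not\to b\mid K=U)=g_U(c,b)\ \text{ if }b\notin U.$$
Applying (6) to $K$ gives
$$P(a\not\to bd,\ c\not\to b)=E[g_K(c,b);\,b,d\notin K]\le\frac{g(ac,b)\,g(a,bd)}{g(a,b)}.\tag{7}$$
This also proves (2).

Define the increasing function
$$z(U)=P(a\not\to b\text{ in }\omega-U,\ \text{ and }\ c\not\to b\text{ in }\omega).$$
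We bound $Z=E[z(D);\,a,c\notin D]$ from both sides.

**Upper bound:** Obtain $\tilde\omega$ from $\omega$ by independently redrawing every edge with head in $D$. Given $D$, the graph $\tilde\omega$ has the original product law. If $a\notin D$, then $a\to b$ in $\omega$ exactly when $a\to b$ in $\omega-D=\tilde\omega-D$. Therefore
$$E[z(D);\,a\notin D]=P(a\not\to bd\text{ in }\omega,\ c\not\to b\text{ in }\tilde\omega).$$

Now condition on $K=U$, where $b,d\notin U$. Then $\omega-U$ has the product law on $H-U$, and $D$ is the set of nodes that reach $d$ in $\omega-U$. So $\tilde\omega-U$ arises from $\omega-U$ by the same redrawing rule, and it too has the product law on $H-U$. It follows that
$$P(c\not\to b\text{ in }\tilde\omega\mid K=U)\le P(c\not\to b\text{ in }\tilde\omega-U\mid K=U)=g_U(c,b).$$
Thus $E[z(D);\,a\notin D]$ is at most the left side of (7). Applying (6) to $D$, and then (7), gives
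$$Z\le\frac{g(ac,d)}{g(a,d)}\,E[z(D);\,a\notin D]\le g(ac,b)\,g(ac,d)\,\ell(a).\tag{8}$$

**Lower bound:** Let $y(U)=g_U(c,b)-g(c,b)$. This is the probability that $c$ reaches $b$ in $\omega$ but not in $\omega-U$. It is increasing in $U$, and $z(U)\ge g_U(ac,b)-y(U)$. By (6),
$$E[y(D);\,a,c\notin D]\le\frac{g(ac,d)}{g(c,d)}\,E[y(D);\,c\notin D]=g(ac,d)\,g(c,b)\,(\ell(c)-1).$$
Since $E[g_D(ac,b);\,a,c\notin D]=g(ac,bd)$, we obtain
$$Z\ge g(ac,bd)-g(ac,d)\,g(c,b)\,(\ell(c)-1).$$
Combine this with (8) and divide by $g(ac,b)\,g(ac,d)$. ∎

### Proof for Theorem 2

By max-flow min-cut, $\Phi(S,X)$ is the least capacity entering a node set that contains $X$ and misses $S$. Sources outside $S$ can be placed in this set, and sinks outside $X$ left out of it, at no cost. So gluing two graphs along their terminals adds their flow functions. Flow functions are therefore closed under nonnegative linear combinations.

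**Representation:** We prove that $I=-\log g$ is a flow function even when $X$ ranges over all sets of nodes outside $A$. Add the edges of $H$ one at a time, in topological order of their heads. Initially $I=0$.

Suppose $I$ is a flow function, and add the edge $(u,v)$ with probability $p$. Write $g'$ and $I'$ for the new functions. At this moment $v$ has no outgoing edge, so nothing changes unless $v\in X$.

If $u\in A$, then $I$ increases by $-\log(1-p)$ exactly when $u\in S$ and $v\in X$. A direct edge of that capacity realizes the change.

If $u\notin A$ and $v\in X$, then $g'(S,X)=(1-p)\,g(S,X)+p\,g(S,Xu)$. Put $\xi(S,X)=I(S,Xu)-I(S,X)\ge0$. Then
$$I'=I+\mathbf 1[v\in X]\,\varphi(\xi),\qquad\varphi(t)=-\log(1-p+pe^{-t}).$$

We claim that $I_t=I+\mathbf 1[v\in X]\min(\xi,t)$ is a flow function for every $t\ge0$. In a graph representing $I$, turn the sink $u$ into an internal node $u^\circ$. Add a new sink $u$, an edge $(u^\circ,v)$ of capacity $t$, and an edge $(u^\circ,u)$ whose capacity exceeds the sum of all others. If $v\in X$ and $u\notin X$, the two possible sides for $u^\circ$ give the value $\min\{I(S,X)+t,\ I(S,Xu)\}$. In all other cases the value is $I(S,X)$. This proves the claim.

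Let $0=t_0<\dots<t_k$, with $k\ge1$, include all values of $\xi$. Let $s_j$ be the slope of the chord of $\varphi$ over $[t_{j-1},t_j]$. The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi'(0)=p$. Setting $s_0=1$ and $s_{k+1}=0$, the weights $\lambda_j=s_j-s_{j+1}$ for $0\le j\le k$ are nonnegative and sum to one. Also $\varphi(t_i)=\sum_j\lambda_j\min(t_i,t_j)$ for each $i$. Thus $I'=\sum_j\lambda_jI_{t_j}$ is a flow function, completing the induction.

**Converse:** Given capacities $w_e$ on a graph with $n$ nodes, set $p_e=1-e^{-tw_e}$. There is no live path from $S$ to $X$ exactly when all edges of some cut are dead. Hence $e^{-t\Phi}\le g\le2^ne^{-t\Phi}$, and $-t^{-1}\log g\to\Phi$ as $t\to\infty$. The statement about inequalities follows, with edges of probability one handled by continuity.

**Inequalities (4) and (5):** We use the following result.

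**Lemma 6** (Ingleton 1971). *Let $L_1,\dots,L_4$ be subspaces of a finite-dimensional vector space, and let $r_J=\dim\sum_{j\in J}L_j$. Then*
$$r_{12}+r_{13}+r_{14}+r_{23}+r_{24}\ge r_1+r_2+r_{34}+r_{123}+r_{124}.$$

By scaling and continuity, it suffices to treat multigraphs with unit capacities. Give each pair of consecutive edges its own indeterminate, and weight a path by the product over its consecutive pairs. Form a matrix whose rows are the edges leaving $A$ and whose columns are the edges entering $B$. Each entry is the total weight of the paths with that first and last edge.

By Lindström's (1973) lemma, each minor is a signed sum over systems of edge-disjoint paths. Distinct systems have distinct monomials. By Menger's theorem, the block indexed by $S$ and $X$ therefore has rank $\Phi(S,X)$.

Let $U_S$ be the span of the rows of $S$, and $W_Y$ the coordinate subspace of the columns of $Y$. Then
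$$\dim(U_S+W_Y)=\Phi(S,B\setminus Y)+\dim W_Y.$$
For (4), apply Lemma 6 to $U_a,U_c,W_b,W_d$, each enlarged by $W_{B\setminus bd}$. For (5), apply it to $W_{X_1},W_{X_2},U_{S_1},U_{S_2}$, each enlarged by $U_{S_0}+W_{B\setminus X_0X_1X_2}$. In both cases the terms $\dim W_Y$ cancel, and putting $\Phi=-\log g$ gives the inequality. ∎

### Proof for Theorem 3

**Notation:** Put $\kappa=\pi^F/\pi^T$ and $\rho_e=(1-p^F_e)/(1-p^T_e)>0$. Let $\rho(S,X)=\prod_{e\in S\times X}\rho_e$. Then
$$g_{\rm MIC}(S,X)=\frac{1+\kappa\rho(S,X)}{1+\kappa}\prod_{e\in S\times X}(1-p^T_e).\tag{9}$$
The function $\gamma(\rho)=\sqrt\kappa\,(1-\rho)/(1+\kappa\rho)$ is strictly decreasing and vanishes at $1$. From (9),
$$\ell(S)=1+\gamma(\rho(S,b))\,\gamma(\rho(S,d)).\tag{10}$$
Write $\gamma_e=\gamma(\rho_e)$. Explicitly, $\gamma_e=\sqrt{\pi^T\pi^F}\,(p^F_e-p^T_e)/g_{\rm MIC}(e)$. Since $g_{\rm MIC}>0$, the inequalities of Section 4 pass to the limits in the definition of forgeability.

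**Part 1:** Name the types so that $p^F\ge p^T$. Keep every direct edge, with probability $p^T_e$, and add one hidden user $h$. If the star is centred at $a\in A$, add $(a,h)$ with probability $\pi^F$ and each $(h,b)$ with probability $1-\rho_{ab}$. Given that $(a,h)$ is dead, the network is the true component. Given that it is live, the network is the fake component. A star centred in $B$ is symmetric.

**Part 2:** By (1), (10) and the transpose of (10), two edges of $\Delta$ with a common endpoint have differences of the same sign.

Let $ab,cd\in\Delta$ be vertex-disjoint, and suppose $cb\notin\Delta$. Then $\ell(c)=1$, so Theorem 1 gives $\ell(ac)\le\ell(a)$. That is,
$$\gamma_{ab}\,\gamma(\rho_{ad}\rho_{cd})\le\gamma_{ab}\,\gamma(\rho_{ad}).$$
Since $\gamma$ is strictly decreasing, $ab$ and $cd$ have opposite signs. The edge $ad$ meets both, so $ad\notin\Delta$. Then $\ell(ac)=1+\gamma_{ab}\gamma_{cd}<1$, contradicting (1).

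Hence $cb\in\Delta$, and by symmetry $ad\in\Delta$. So $\Delta$ is a biclique. A biclique is connected, so the mixture is aligned.

**Part 3:** Consider an aligned mixture with $p^T\le p^F\le1-r$. Then $r\le\rho_e\le1$ and $g(ac,b)\ge r\,g(c,b)$. For $\rho,\rho'\le1$,
$$\gamma(\rho\rho')-\gamma(\rho)=\rho\,\gamma(\rho')\,\frac{(1+\kappa)(1+\kappa\rho')}{(1+\kappa\rho)(1+\kappa\rho\rho')}\ge\rho\,\gamma(\rho'),$$
with strict inequality if $\rho,\rho'<1$. Put $\Gamma=\gamma_{ab}\gamma_{cd}+\gamma_{ad}\gamma_{cb}$. By (10),
$$\ell(ac)-\ell(a)\ge(\gamma_{ab}+r\gamma_{cb})(\gamma_{ad}+r\gamma_{cd})-\gamma_{ab}\gamma_{ad}=r\Gamma+r^2\gamma_{cb}\gamma_{cd}.$$

Exchange $(a,b)$ with $(c,d)$ if necessary, so that $\gamma_{cb}\gamma_{cd}\le\gamma_{ab}\gamma_{ad}$. The AM–GM inequality then gives $\Gamma\ge2\gamma_{cb}\gamma_{cd}$. Since $r^2\le1/r$,
$$\ell(ac)-\ell(a)-\frac{g(c,b)}{g(ac,b)}\bigl(\ell(c)-1\bigr)\ge r\Gamma+\Bigl(r^2-\frac1r\Bigr)\gamma_{cb}\gamma_{cd}\ge\frac{r^3+2r^2-1}{2r}\,\Gamma.\tag{11}$$
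The first inequality is strict if all four edges lie in $\Delta$.

For $r=(\sqrt5-1)/2$ we have $r^3+2r^2=1$ and $1-r=(3-\sqrt5)/2$. So Theorem 1 is violated whenever $\Delta$ contains a $2\times2$ biclique. A biclique that contains none is a star, and parts 1 and 2 complete the proof. ∎

For $r=2/3$, the coefficient in (11) is $5/36$ and $\Gamma\ge\eta$. This is the margin used for testing.

### Proof for Theorem 4

By Theorem 3, we may assume that $p^T\le p^F$ and that $\Delta$ is a biclique. For a $2\times2$ set of edges, put
$$\sigma=\rho_{ab}+\rho_{cd},\qquad\tau=\rho_{ab}\rho_{cd},\qquad\mu=(1-\rho_{ab})(1-\rho_{cd})=1-\sigma+\tau.$$
Define $\sigma',\tau',\mu'$ in the same way from $ad$ and $cb$. By (9), inequality (4) is equivalent to $\Xi\le0$, where
$$\Xi=(1+\tau\tau'\kappa)(1+\sigma\kappa+\tau\kappa^2)(1+\sigma'\kappa+\tau'\kappa^2)-(1+\kappa)\prod_{e\in\{ab,cd\}}\ \prod_{e'\in\{ad,cb\}}(1+\kappa\rho_e\rho_{e'}).$$
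The double product equals
$$1+\sigma\sigma'\kappa+(\tau\sigma'^2+\tau'\sigma^2-2\tau\tau')\kappa^2+\sigma\sigma'\tau\tau'\kappa^3+\tau^2\tau'^2\kappa^4.$$
Collecting powers of $\kappa$ gives
$$\begin{aligned}\Xi={}&\kappa\,(\mu\tau'+\mu'\tau-\mu\mu')+\kappa^2\bigl[(1+\sigma)\mu\tau'+(1+\sigma')\mu'\tau\bigr]\\&+\kappa^3\bigl[(\sigma+\tau)\mu\tau'+(\sigma'+\tau')\mu'\tau\bigr]+\kappa^4\,\tau\tau'(\mu+\mu'-\mu\mu').\end{aligned}\tag{12}$$
If all four edges lie in $\Delta$, then $\mu,\mu'\in(0,1)$ and the last three coefficients are positive. In that case $\Xi\le0$ implies
$$\frac\tau\mu+\frac{\tau'}{\mu'}<\frac1{1+\kappa}.\tag{13}$$

**Part 1:** If $p^F_e\le2-\sqrt2$, then $\rho_e\ge\sqrt2-1$. On $\Delta$ this gives $\rho_e/(1-\rho_e)\ge1/\sqrt2$, so the left side of (13) is at least $1$. Hence an acyclically forgeable mixture has no $2\times2$ biclique in $\Delta$, and $\Delta$ is a star. The converse is Theorem 3(1).

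**Part 2:** The conditions are necessary by (2) and Theorems 2 and 3. For sufficiency, note that any function $f$ on subsets of $\{x,y\}$ with $f(\emptyset)=0$ can be written as $f(S)=\sum_{S'\ne\emptyset}\lambda(S')\,\mathbf 1[S\cap S'\ne\emptyset]$, where
$$\lambda(x)=f(xy)-f(y),\quad\lambda(y)=f(xy)-f(x),\quad\lambda(xy)=f(x)+f(y)-f(xy).$$
Applying this in both arguments gives
$$-\log g_{\rm MIC}(S,X)=\sum_{S',X'\ne\emptyset}\lambda(S',X')\,\mathbf 1[S\cap S'\ne\emptyset]\,\mathbf 1[X\cap X'\ne\emptyset].$$
Up to relabelling and transposition, there are three kinds of coefficients:
$$\lambda(a,b)=\log\frac{g(c,bd)\,g(ac,d)}{g(ac,bd)\,g(c,d)},\qquad\lambda(a,bd)=\log\frac{\ell(ac)}{\ell(c)},\qquad\lambda(ac,bd)=\log\frac{\ell(a)\,\ell(c)}{\ell(ac)}.$$
The first is nonnegative by (2), the second by (10) and alignment, and the third by (4).

For each pair $(S',X')$, create hidden users $h,h'$ and an edge $(h,h')$ of probability $1-e^{-\lambda(S',X')}$. Join $S'$ to $h$, and $h'$ to $X'$, by edges of probability one. This acyclic network has avoidance probabilities $g_{\rm MIC}$.

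**Part 3:** Fix any $p^F\in(2-\sqrt2,1)$. Choose $p^T>0$ so small that $\rho=(1-p^F)/(1-p^T)<\sqrt2-1$, and use these values on all four edges. The coefficient of $\kappa$ in (12) is $(1-\rho)^2\bigl(2\rho^2-(1-\rho)^2\bigr)<0$. So (4) holds for small $\kappa>0$. Inequality (2) reads
$$(1-p^T)(1+\kappa\rho^4)(1+\kappa\rho)\le(1+\kappa\rho^2)^2,$$
which also holds for small $\kappa$. By part 2, this mixture is acyclically forgeable, although $\Delta$ is not a star.

**Part 4:** Let $u(\rho)=\log(1+\kappa\rho)/\log(1+\kappa)$. We need two properties of $u$.

First, $u(\rho\rho')\le u(\rho)\,u(\rho')$ on $(0,1]$. Indeed, the derivative of $x\mapsto\log u(e^{-x})$ is $-y/\bigl((1+y)\log(1+y)\bigr)$, where $y=\kappa e^{-x}$. This decreases in $x$, because $(1+y)\log(1+y)/y$ increases in $y$. The function is therefore concave and vanishes at $0$, so it is subadditive.

Second, $u(\rho_e)+u(\rho_{e'})<1$ for vertex-disjoint $e,e'\in\Delta$. This inequality says $\sigma+\kappa\tau<1$, or equivalently $(1+\kappa)\tau<\mu$, which follows from (13).

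Suppose $\Delta$ contains a $5\times5$ biclique. Let $m$ be the largest value of $u(\rho_e)$ on it, attained at $(a^*,b^*)$. Within the biclique, choose $S_0=\{a_0\}$ and $X_0=\{b_0\}$ with $a_0\ne a^*$ and $b_0\ne b^*$. Split its remaining seed users into pairs $S_1,S_2$, and its remaining audience users into pairs $X_1,X_2$.

Each of the four blocks $S_i\times X_0$ and $S_0\times X_i$ has two edges, and at least one of them is vertex-disjoint from $(a^*,b^*)$. Let $\rho_1,\dots,\rho_4$ be the products of $\rho_e$ over these blocks. The two properties give $u(\rho_i)<m(1-m)\le1/4$.

Now substitute (9) into (5). The factors $1-p^T_e$ and $1+\kappa$ cancel. Each of the four remaining factors in the double product is at least $1+\kappa\rho(S_0S_1S_2,X_0X_1X_2)$, which is at least $1$. Taking logarithms and writing $\rho_0=\rho_{a_0b_0}$, we get
$$u(\rho_0)\le\sum_{i=1}^4u(\rho_0\rho_i)\le u(\rho_0)\sum_{i=1}^4u(\rho_i)<u(\rho_0),$$
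a contradiction. ∎
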